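# When Does TRADES Stop Positive-Unlabeled Learning from Overfitting?

Claude

*Autonomous unpublished manuscript*

**Abstract**

PU+TRADES, introduced by Shibazaki, Kawamoto and Kera, adds an adversarial Kullback–Leibler term to a positive-unlabeled (PU) risk. Its theory covers norm-bounded linear models, but it is used with flexible networks, for which the PU risk overfits badly. We ask whether the TRADES term alone can prevent this overfitting, and we answer the question for minimization over all bounded measurable scores on $[0,1]^d$. With convex losses it cannot. With the sigmoid loss and enough unlabeled data, we obtain a necessary and sufficient condition in every dimension. For $d\ge3$, with $n_{\rm P}$ positives, radius $\varepsilon$ and coefficient $\beta$, unbiased PU+TRADES is Bayes consistent for all distributions with density bounded above and below if and only if
$$\beta\min\{1,n_{\rm P}\varepsilon^d\}\to\infty\qquad\text{and}\qquad\beta\varepsilon^2\to0 .$$
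We also bound the adversarial risk at every radius without a hypothesis class. Finally, for fixed $\beta$ and dense samples, we compute the limit exactly. Wherever the output does not saturate, labeled positives are memorized by a logit offset of $1/\beta$, while the excess classification error is only $O(\beta^{-2})$.

**Keywords:** positive-unlabeled learning, adversarial robustness, overfitting, Bayes consistency

## 1 Introduction

The unbiased PU (uPU) risk rewards a model for raising its output on labeled positives and lowering it on unlabeled points. A flexible model can do both, and then it learns only the list of labeled examples [4]. The usual remedies are to restrict the model or to use the non-negative (nnPU) risk.

Shibazaki, Kawamoto and Kera [1] combine both risks with the TRADES regularizer [5]. They prove estimation-error bounds for linear classifiers of bounded norm and run experiments with deep networks. They report good results for uPU+TRADES on two datasets and omit the uPU methods on two others because of overfitting. This suggests a question.

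*If the model is unrestricted, when is the TRADES term enough to make PU learning generalize?*

There is a reason to expect that it can be. Raising the output at one positive is penalized at every unlabeled point that can be perturbed into it. There is also a reason for doubt. Each point pays only for its worst perturbation, so nearby positives can all be memorized for the price of one. The answer comes from the balance between these effects.

The main results are as follows.

- With convex losses, uPU+TRADES is unbounded below and nnPU+TRADES collapses to the all-positive classifier (Proposition 4.1).
- With the sigmoid loss, the adversarial risk of an empirical minimizer is at most the best population objective over all functions, plus an explicit error (Theorem 5.2).
- We characterize the parameter sequences for which the method is consistent, including the critical scalings (Theorem 5.4). For the sigmoid risk, the non-negative correction does not move the threshold.
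- For fixed $\beta$, we give the limiting outputs in closed form (Theorem 5.8).

## 2 Related Work

### 2.1 Positive-Unlabeled (PU) Learning

Unbiased PU risks are due to du Plessis, Niu and Sugiyama [2], and Niu et al. [3] compare them with supervised learning. Kiryo et al. [4] observe that the empirical risk can be unbounded below. They introduce nnPU and use the sigmoid loss. The estimation-error bounds in [1, 3, 4] need a class with vanishing Rademacher complexity, so they do not apply here.

### 2.2 Adversarial Training

The worst-case KL penalty appears in virtual adversarial training [6] and in TRADES [5]. Dong et al. [7] show experimentally that TRADES can memorize random labels. Recent rates for TRADES in regression concern shallow networks of controlled size [8]. Morris and Murray [9] study the small-radius limit of unrestricted adversarial training at the population level, where memorization does not arise.

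### 2.3 Regularization on Point Clouds

The closest theorems concern graph regularizers.

- García Trillos and Murray [10] study fully labeled data with graph total variation of weight $\lambda$. Under regularity assumptions on the Bayes classifier, they prove consistency for $\varepsilon\ll\lambda\ll1$ and overfitting for $\lambda\ll\varepsilon$. Their theorem does not cover $\lambda\asymp\varepsilon$.
- Calder, Slepčev and Thorpe [11] locate the label rate at which Laplacian learning with noiseless labels forms spikes. Their positive results need many labels in each $\varepsilon$-ball of the labeled region.
- Shi and Burger [12] study a penalty that, like TRADES, takes a maximum over each ball. Their number of labels is fixed, and in that regime the quadratic penalty degenerates for $d\ge2$.

We take from [10] the idea of a window between overfitting and underfitting. Our functional differs from all of these. For it we allow arbitrary label noise and balls that typically contain no labeled point, and we settle the critical scalings.

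## 3 Preliminaries

### 3.1 Positive-Unlabeled Data

Let $\mathcal X=[0,1]^d$. Write $\mu$ for the law of $x$ and $\eta(x)=\Pr(y=+1\mid x)$. The class prior $\pi=\int\eta\,d\mu\in(0,1)$ is known, and the positive law is $\mu_{\rm P}=\eta\mu/\pi$. The Bayes error is $R^*=\int\min\{\eta,1-\eta\}\,d\mu$.

We observe independent i.i.d. samples $\mathscr X_{\rm P}$ from $\mu_{\rm P}$ and $\mathscr X_{\rm U}$ from $\mu$, of sizes $n_{\rm P}$ and $n_{\rm U}$. Their empirical measures are $P$ and $U$, and we write $Ph=\int h\,dP$. The pooled sample is $x_1,\dots,x_n$, with $n=n_{\rm P}+n_{\rm U}$.

### 3.2 PU+TRADES

A score $g$ has output $f=\sigma\circ g$, where $\sigma(z)=1/(1+e^{-z})$, and predicts $+1$ where $f>1/2$. Its classification error is $\operatorname{Err}(f)$. Let $D(u,v)$ be the KL divergence $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))$. For $0<\varepsilon\le1$, put $B(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le\varepsilon\}$ and
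$$\psi_f(x)=\sup_{x'\in B(x)}D\big(f(x),f(x')\big),\qquad T(f)=\frac1n\sum_{i=1}^n\psi_f(x_i).$$
For a loss $\ell$ and $\beta>0$, the uPU+TRADES objective [1, Eq. (13)] is
$$\pi P\ell(g,+1)+\big[\,U\ell(g,-1)-\pi P\ell(g,-1)\,\big]+\beta T(f).\tag{1}$$
The nnPU+TRADES objective [1, Eq. (14)] replaces the bracket by its positive part.

## 4 PU+TRADES with an Unrestricted Model

We minimize over $\mathcal F=\{\sigma\circ g: g\text{ bounded and Borel}\}$. The infimum is the same over ReLU networks of unrestricted width (Appendix A.1).

### 4.1 Convex Losses

**Proposition 4.1 (Collapse).** *Let $\ell(z,y)=\varphi(yz)$, where $\varphi:\mathbb R\to[0,\infty)$ is convex, $\varphi(0)>0$, and $\varphi(z)\to0$ as $z\to\infty$. Suppose some labeled positive is not in $\mathscr X_{\rm U}$. For all $\beta$ and $\varepsilon$, the infimum of uPU+TRADES is $-\infty$ and that of nnPU+TRADES is $0$. If the balls $B(x_i)$ cover $\mathcal X$, every minimizing sequence of nnPU+TRADES eventually predicts $+1$ everywhere.*

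(See Appendix A.2.) The proposition covers the logistic loss used in [1].

### 4.2 The Sigmoid Loss

From now on, $\ell(z,y)=\sigma(-yz)$. With $\widehat R(f)=\pi-2\pi Pf+Uf$, the two objectives become
$$\widehat J_{\rm u}(f)=\widehat R(f)+\beta T(f),\qquad \widehat J_{\rm nn}(f)=\widehat J_{\rm u}(f)+(\pi Pf-Uf)_+ .$$
For $\tau>0$, a *$\tau$-minimizer* is a measurable choice of $\hat f\in\mathcal F$ whose objective is within $\tau$ of the infimum. The clean and adversarial sigmoid risks are
$$R(f)=\pi+\int(1-2\eta)f\,d\mu,\qquad R_{\rm adv}(f)=\mathbb E\sup_{x'\in B(x)}\ell(g(x'),y).$$
These are the errors of the classifier that predicts $+1$ with probability $f$. Thresholding at $1/2$ gives adversarial error at most $2R_{\rm adv}(f)$. Since $R(f)-R^*=\int|2\eta-1|\,|f-\mathbf 1_{\eta>1/2}|\,d\mu$, we also have
$$\operatorname{Err}(f)-R^*\le2\big(R(f)-R^*\big).\tag{2}$$
The best population value of the objective is $J^*=\inf_{f\in\mathcal F}\mathbb E\,\widehat J_{\rm u}(f)$.

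## 5 Theoretical Analysis

### 5.1 Notation and Assumptions

**Problem Setting 5.1.** We assume $n_{\rm P}\le n_{\rm U}$. A distribution is *regular* if $\mu$ has a density with values in $[1/\Lambda,\Lambda]$ for some $\Lambda$. The function $\eta$ is only assumed measurable. The letter $C$ denotes positive constants that depend only on $d$ and $\Lambda$.

Define
$$k=\max\Big\{1,\frac{1}{\varepsilon\,n_{\rm P}^{1/d}}\Big\},\qquad H_K=\sum_{j=1}^Kj^{1-d},\qquad \Gamma=k^dH_{\lceil k\rceil}.$$
Thus $k$ compares the spacing of the positives with the perturbation radius, and
$$\Gamma\asymp\begin{cases}k^2,&d=1,\\ k^2(1+\log k),&d=2,\\ \max\{1,\,1/(n_{\rm P}\varepsilon^d)\},&d\ge3.\end{cases}$$

### 5.2 Upper Bound on the Adversarial Risk

Let $r_d=1$ for $d\ge3$ and $r_d=1/3$ for $d\le2$. Put
$$\xi=(\Gamma/\beta)^{r_d}+n_{\rm P}^{-1/2}+\varepsilon^{-d}e^{-n_{\rm U}\varepsilon^d/C}.$$

**Theorem 5.2 (Risk Bound without a Hypothesis Class).** *For a regular distribution, every $\tau$-minimizer $\hat f$ of $\widehat J_{\rm u}$ or $\widehat J_{\rm nn}$ satisfies*
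$$\mathbb E\,R_{\rm adv}(\hat f)\le J^*+\tau+C\xi .$$

**Interpretation and implications.** The radius need not be small, and the learner competes with all functions at once. The coefficient $\beta$ multiplies the error terms in [1], whereas here it divides the leading one. The reason is the following lemma, in which the TRADES term takes over the role of the hypothesis class.

**Lemma 5.3 (Uniform Deviation).** *For a regular distribution there is a random variable $Z\ge0$ with $\mathbb EZ\le C\xi$ such that, for all $f\in\mathcal F$,*
$$|\widehat R(f)-R(f)|+R_{\rm adv}(f)-R(f)\le\tfrac\beta2T(f)+Z.\tag{3}$$
*Moreover, with probability at least $1-C\varepsilon^{-d}e^{-n_{\rm U}\varepsilon^d/C}$, all $f\in\mathcal F$ satisfy*
$$\big\|f-\textstyle\int f\,dx\big\|_{L^2(dx)}^2\le C\,T(f)/\varepsilon^2.\tag{4}$$

(Both results are proved in Appendix A.3.)

### 5.3 Necessary and Sufficient Condition for Consistency

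**Theorem 5.4 (Sharp Threshold).** *Fix $d\ge1$ and a sequence of parameters $(n_{\rm P},n_{\rm U},\varepsilon,\beta,\tau)$ with*
$$n_{\rm P}\to\infty,\qquad n_{\rm U}\varepsilon^d/\log n_{\rm U}\to\infty,\qquad 0<\tau\to0.$$
*The following are equivalent. Statements (b)–(d) are required for every regular distribution and every choice of $\tau$-minimizers.*

- *(a) $\Gamma/\beta\to0$ and $\beta\varepsilon^2\to0$.*
- *(b) uPU+TRADES satisfies $\mathbb E\operatorname{Err}(\hat f)\to R^*$.*
- *(c) uPU+TRADES satisfies $\mathbb E\,R(\hat f)\to R^*$.*
- *(d) nnPU+TRADES satisfies $\mathbb E\,R(\hat f)\to R^*$.*

*Under (a), both methods also satisfy $\mathbb E\,R_{\rm adv}(\hat f)\to R^*$.*

**Interpretation and implications.** For $d\ge3$, a suitable $\beta$ exists exactly when $\varepsilon\to0$ and $n_{\rm P}\varepsilon^{d-2}\to\infty$. This allows $n_{\rm P}\varepsilon^d\to0$, where almost no perturbation ball around an unlabeled point contains a labeled one. Condition (a) does not involve $n_{\rm U}$, so further unlabeled data cannot compensate for a small $\beta$.

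The counterexample for $\Gamma/\beta\not\to0$ has constant $\eta$, and hence $J^*=R^*$. The condition $\Gamma/\beta\to0$ is therefore also necessary for the error in Theorem 5.2 to vanish at a fixed radius.

The adversarial supremum is essential. Suppose it is replaced by the average over $B(x)$, and $\beta n_{\rm P}/n\to0$. The function equal to $1-\delta$ on $\mathscr X_{\rm P}$ and to $\delta$ elsewhere then has vanishing penalty for each fixed $\delta$. So the infimum of uPU+TRADES tends to $-\pi$, which forces $U\hat f\to0$.

**Auxiliary lemmas.** Necessity rests on three facts: memorization pays, it moves unlabeled points across the decision threshold, and these errors extend to test points.

**Lemma 5.5 (Gain from Memorization).** *Let $\mu$ be uniform, let $\eta\equiv(1+\gamma)/2$ with $0\le\gamma\le1/3$, and let $n_{\rm U}\varepsilon^d\ge1$. There is $c_d>0$ depending only on $d$ such that, with probability at least $1/2$,*
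$$\inf\widehat J_{\rm u}\le\inf\widehat J_{\rm nn}\le\tfrac12-c_d\min\{1,\Gamma/\beta\}.$$

For $\gamma=0$, every $f$ has $R(f)=1/2$. So the order $\Gamma/\beta$ in Lemma 5.3 is optimal when $d\ge3$ and $\beta\ge\Gamma$.

**Lemma 5.6 (Memorization Biases the Decision).** *For each $c_0\in(0,1]$ there are $\gamma\in(0,c_0/3]$ and $c_2>0$ with the following property. For any sample, any $\beta$ and $\varepsilon$, and $\pi=(1+\gamma)/2$, if $\inf\widehat J_{\rm u}\le1/2-c_0$, then every $c_2$-minimizer $f$ of $\widehat J_{\rm u}$ satisfies $U(1/2-f)_+\ge c_2$.*

**Lemma 5.7 (From Unlabeled Points to Test Points).** *Let $\mu$ be uniform, let $n_{\rm U}\varepsilon^d/\log n_{\rm U}\to\infty$, and fix $\alpha>0$. With probability tending to one, the following holds for all $f\in\mathcal F$ and $\theta\in(0,1)$ with $U(f\le\theta)\ge\alpha$. There is $f'\in\mathcal F$ that equals $f$ on the sample and satisfies $T(f')\le T(f)$ and $\mu(f'\le\theta)\ge\alpha/4$.*

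(See Appendices A.4–A.6 for the lemmas and A.7 for the theorem.)

### 5.4 Exact Limit for a Fixed Coefficient

By Theorem 5.4, no fixed $\beta$ is consistent. To describe what is learned instead, define
$$\eta_-=\tfrac\beta2\big(1-e^{-1/\beta}\big),\qquad \eta_+=\tfrac\beta2\big(e^{1/\beta}-1\big),$$
$$s_\beta=2\beta\sinh\tfrac1\beta-2\beta\tanh\tfrac1{2\beta}-1=\tfrac{5}{12\beta^2}+O(\beta^{-4}).$$
Let $b(x)$ be $(\eta(x)-\eta_-)/(\eta_+-\eta_-)$, clipped to $[0,1]$. Let $a=\sigma(\sigma^{-1}(b)+1/\beta)$, with $a=b$ where $b\in\{0,1\}$.

**Theorem 5.8 (Logit Offset $1/\beta$).** *Let $\mu$ be any atomless law on $\mathcal X$, and fix $\beta$. Suppose $\varepsilon\to0$, $n_{\rm P}\varepsilon^d\to\infty$, $n_{\rm P}/n_{\rm U}\to0$ and $\tau\to0$. Every sequence of $\tau$-minimizers of $\widehat J_{\rm u}$ satisfies*
$$P|\hat f-a|\to0\quad\text{and}\quad U|\hat f-b|\to0\quad\text{in probability},$$
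$$\limsup\ \mathbb E\operatorname{Err}(\hat f)-R^*\le s_\beta\,\mu\big(|2\eta-1|\le s_\beta\big).$$

(See Appendix A.8.)

**Interpretation and implications.** Where $\eta_-<\eta<\eta_+$, the model keeps two different outputs at arbitrarily close points, according to whether the point was labeled. On unlabeled points the decision threshold is $2\eta=\beta\sinh(1/\beta)\ge1+1/(6\beta^2)$.

Take $\mu$ uniform and $2\eta$ constant, strictly between $1$ and this threshold. Then almost all unlabeled points receive the wrong label. Under the hypothesis of Lemma 5.7, some minimizers have excess error at least $(2\eta-1)/8$. So the order $\beta^{-2}$ cannot be improved.

**Numerical instantiation.** For the coefficients used in [1], the formulas give:

| $\beta$ | Memorization band $(\eta_-,\eta_+)$ | Bound $s_\beta$ on limiting excess error |
|---|---|---|
| 6 | (0.461, 0.544) | 0.0116 |
| 12 | (0.480, 0.521) | 0.0029 |
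| 18 | (0.486, 0.514) | 0.0013 |

## 6 Conclusion

With the sigmoid loss, the TRADES term can replace a hypothesis class in PU learning, and it gives consistency exactly when $\Gamma\ll\beta\ll\varepsilon^{-2}$. With convex losses it fails for every $\beta$.

These results concern approximate global minimizers and exact inner maximization. They need enough unlabeled data to cover the domain at scale $\varepsilon$, so they make no quantitative prediction for raw images. For nnPU+TRADES, we prove that $\beta\gg\Gamma$ is necessary for the sigmoid risk, and we leave open whether it is necessary for the classification error.

## Appendix A Proofs of Theoretical Analysis

### A.1 Background and Tools

We use Pinsker's inequality $D(u,v)\ge2(u-v)^2$, convexity of $D(u,\cdot)$, and the identities
$$D(u,v)=\int_u^v\frac{s-u}{s(1-s)}\,ds,\qquad D(\sigma(z),\sigma(z'))=\int_z^{z'}\big(\sigma(s)-\sigma(z)\big)\,ds.\tag{A1}$$
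For a binomial variable $X$ with mean $\lambda$, Chernoff's bounds give $\Pr(X<\lambda/2)\le e^{-\lambda/8}$ and $\Pr(X>2\lambda)\le e^{-\lambda/3}$.

**The grid.** Let $m=\lceil2/\varepsilon\rceil\le3/\varepsilon$. Partition $\mathcal X$ into $N=m^d$ cubical *cells* of side $1/m$. Let $Q^+$ be the union of a cell $Q$ and the cells touching it. Then $Q^+\subset B(x)$ for every $x\in Q$.

Join two cells when they share a face. The Laplacian of this graph has the discrete cosine eigenbasis $e_\nu$, $\nu\in\{0,\dots,m-1\}^d$, which we normalize in $L^2(dx)$. Here $e_0=1$, and the eigenvalues satisfy $\lambda_\nu\ge4\|\nu\|_2^2/m^2$.

**Continuous models.** Given $f\in\mathcal F$, apply Lusin's theorem to $\mu+P+U$. This gives a compact set $K$ that contains the sample, has $\mu(K)$ arbitrarily close to one, and on which $f$ is continuous.

Define a lower envelope at $z$ as the largest of $\inf_{\mathcal X}f$, the numbers $\inf_{B(x_i)}f$ with $z\in B(x_i)$, and $f(z)$ if $z\in K$. Define the upper envelope symmetrically. The lower envelope is upper semicontinuous, the upper envelope is lower semicontinuous, and $f$ lies between them. By Hahn's insertion theorem, a continuous function also lies between them. It equals $f$ on $K$ and has no larger $T$.

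The objectives are continuous under uniform convergence of $g$. So ReLU networks with rational weights have the same infimum. Enumerating them shows that measurable $\tau$-minimizers exist.

### A.2 Proof of Proposition 4.1

The assumptions imply that $\varphi$ is nonincreasing and $\varphi(-s)\to\infty$ as $s\to\infty$. Take $x^*\in\mathscr X_{\rm P}\setminus\mathscr X_{\rm U}$ and $M=2n_{\rm P}/\pi$. Set $g(x^*)=Ms$ and $g=s$ elsewhere.

By (A1), $T\le Mse^{-s}\to0$. The first term of (1) also tends to zero. Convexity gives $\varphi(-Ms)\ge M(\varphi(-s)-\varphi(0))$, so the bracket in (1) is at most $2\varphi(0)-\varphi(-s)\to-\infty$. This gives both infima.

Now suppose the nnPU+TRADES objective tends to zero. Then $\varphi(g(x^*))\to0$, so $\liminf f(x^*)>1/2$. Also $T\to0$, so the oscillation of $f$ on each $B(x_i)$ tends to zero. A finite closed cover of the connected set $\mathcal X$ has a connected intersection graph. Hence the oscillation of $f$ on $\mathcal X$ tends to zero, and eventually $f>1/2$ everywhere. □

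### A.3 Proofs of Lemma 5.3 and Theorem 5.2

Let $\omega_Q=\sup_{Q^+}f-\inf_{Q^+}f$ and $\Omega^2=N^{-1}\sum_Q\omega_Q^2$.

**(i) The penalty controls oscillation.** Pinsker's inequality gives $\psi_f\ge\omega_Q^2/2$ on $Q$. Let $\mathcal E$ be the event that $U(Q)\ge1/(2\Lambda N)$ for all cells. Then $\Pr(\mathcal E^c)\le Ne^{-n_{\rm U}/(8\Lambda N)}$. Since $n_{\rm U}\ge n/2$,
$$\Omega^2\le8\Lambda\,T(f)\quad\text{on }\mathcal E.\tag{A2}$$
Because $\varepsilon\le3/m$, the oscillation of $f$ on $B(x)$ is at most the sum of $\omega_Q$ over a block of at most $9^d$ cells around $x$. Integrating gives $R_{\rm adv}(f)-R(f)\le C\Omega$.

**(ii) Deviation within cells.** Put $\zeta=(U-\mu)-2\pi(P-\mu_{\rm P})$, so that $\widehat R(f)-R(f)=\zeta f$. Let $\bar f$ be the cellwise Lebesgue average of $f$. By Cauchy–Schwarz,
$$|\zeta(f-\bar f)|\le A_1\Omega,\qquad A_1^2=N\sum_Q|\zeta|(Q)^2.$$
Using $\pi\mu_{\rm P}\le\mu$ and binomial second moments, $\mathbb EA_1^2\le C(1+N/n_{\rm P})\le Ck^d\le C\Gamma$.

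**(iii) Deviation between cells.** We split the spectrum, as in estimates for random matching [13]. Write $\bar f=\sum_\nu c_\nu e_\nu$. Then $\sum c_\nu^2\le1$ and
$$\sum_\nu\lambda_\nu c_\nu^2=\frac1N\sum_{Q\sim Q'}(\bar f_Q-\bar f_{Q'})^2\le d\,\Omega^2.\tag{A3}$$
For any integer $L\ge1$, it follows that $|\zeta\bar f|\le A_0+A_2\Omega$, where
$$A_0^2=\sum_{\|\nu\|_\infty<L}(\zeta e_\nu)^2,\qquad A_2^2=d\sum_{\|\nu\|_\infty\ge L}\frac{(\zeta e_\nu)^2}{\lambda_\nu}.$$
Since $\mathbb E(\zeta e_\nu)^2\le5\Lambda/n_{\rm P}$,
$$\mathbb EA_0\le C\sqrt{L^d/n_{\rm P}},\qquad \mathbb EA_2^2\le\frac{Cm^2}{n_{\rm P}}\sum_{j=L}^mj^{d-3}.$$

For $d\ge3$, take $L=1$. Then $\mathbb EA_0\le Cn_{\rm P}^{-1/2}$ and $\mathbb EA_2^2\le CN/n_{\rm P}\le C\Gamma$.

For $d\le2$, take $L=\lceil\delta n_{\rm P}^{1/d}\rceil$ with $\delta\in(0,1]$. Then $\mathbb EA_0\le C(\sqrt\delta+n_{\rm P}^{-1/2})$. We have $m\le3kn_{\rm P}^{1/d}$ and $m/L\le3k/\delta$. The sum over $j$ is at most $2/L$ for $d=1$ and at most $1+\log(3k/\delta)$ for $d=2$. In both cases $\mathbb EA_2^2\le C\Gamma/\delta$.

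**(iv) Combining the estimates.** The left side of (3) is at most $A_0+(A_1+A_2+C)\Omega$, and it is always at most $4$. By (A2) and the AM–GM inequality, (3) holds with
$$Z=A_0+C(A_1+A_2+1)^2/\beta+4\cdot\mathbf 1_{\mathcal E^c}.$$
For $d\ge3$, this gives $\mathbb EZ\le C\xi$. For $d\le2$, choose $\delta=(\Gamma/\beta)^{2/3}$ if $\Gamma\le\beta$, and take $Z=4$ otherwise.

Finally, (A3) gives $\|f-\int f\,dx\|_{L^2(dx)}\le\Omega+\frac m2\sqrt d\,\Omega$. Together with (A2), this proves (4). □

**Proof of Theorem 5.2.** Fix $q\in\mathcal F$. By (3) and $\widehat J_{\rm u}\le\widehat J_{\rm nn}$, both methods satisfy
$$R_{\rm adv}(\hat f)\le\widehat J_{\rm u}(\hat f)+Z\le\widehat J_{\rm u}(q)+(\pi Pq-Uq)_++\tau+Z.$$
The variable $\pi Pq-Uq$ has nonpositive mean and variance at most $1/n_{\rm P}$. Take expectations and then the infimum over $q$. □

### A.4 Proof of Lemma 5.5

For $\pi=(1+\gamma)/2$, we can write
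$$\widehat R(f)=\tfrac12-G(f),\qquad G(f)=(1+\gamma)P(f-\tfrac12)-U(f-\tfrac12).\tag{A4}$$

**(i) A bump around each positive.** We use a discrete version of the capacitary test functions of [14]. Let $K=\lceil k/16\rceil$, and let $r(x)$ be the $\ell_\infty$ distance from $x$ to $\mathscr X_{\rm P}$. Define
$$h(x)=\frac1{H_K}\sum_{j=1}^Kj^{1-d}\,\mathbf 1\{r(x)\le(j-1)\varepsilon\},\qquad f=\tfrac12+th,\quad 0<t\le\tfrac14.$$
Then $0\le h\le1$, and $h=1$ on $\mathscr X_{\rm P}$. The support of $h$ has volume at most $n_{\rm P}(2(K-1)\varepsilon)^d\le1/8$. By Markov's inequality, $Uh\le1/2$ with probability at least $3/4$. In that case $G(f)\ge t/2$.

The nnPU correction vanishes at $f$, because $Uf\ge\frac12=\frac23\cdot\frac34\ge\pi Pf$.

**(ii) Its penalty.** We claim that $\mathbb E\,T(f)\le C_1t^2/\Gamma$, with $C_1$ depending only on $d$. On $[1/2,3/4]$ we have $D(u,v)\le3(u-v)^2$. This proves the claim when $k=1$, since then $\Gamma=1$.

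Suppose $k>1$, so that $n_{\rm P}\varepsilon^d=k^{-d}$. The $j$th indicator can vary on $B(x)$ only if $x$ lies in $S_j=\{|r-(j-1)\varepsilon|\le\varepsilon\}$. Each $x$ lies in at most three of these sets, so
$$\psi_f(x)\le\frac{9t^2}{H_K^2}\sum_{j=1}^Kj^{2-2d}\,\mathbf 1_{S_j}(x).$$
The set $S_j$ is covered by $n_{\rm P}$ shells and has volume at most $Ck^{-d}j^{d-1}$. So the unlabeled points contribute at most $Ct^2k^{-d}/H_K$ to $\mathbb ET$.

A positive point lies only in $S_1$ and $S_2$. The positives have total weight $n_{\rm P}/n\le n_{\rm P}\varepsilon^d=k^{-d}$, so their contribution obeys the same bound. Since the terms $j^{1-d}$ are nonincreasing, $H_{\lceil k\rceil}\le16H_K$. The claim follows.

**(iii) Choice of height.** With probability at least $3/4$, $T(f)\le4C_1t^2/\Gamma$. Take $t=\min\{1/4,\ \Gamma/(16C_1\beta)\}$. Then $\widehat J_{\rm nn}(f)\le1/2-t/4$ with probability at least $1/2$. □

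### A.5 Proof of Lemma 5.6

Suppose a minimizer stays above $1/2$ on almost all unlabeled points. We improve it by shifting it down and stretching its peaks, at no first-order cost in KL.

Set $c_1=c_0^2/96$, $\gamma=c_1/4$, $t=c_1/80$ and $c_2=c_1t/4$. Let $f$ be a $c_2$-minimizer, and suppose that $e:=U(1/2-f)_+<c_2$. By (A4),
$$G(f)\ge c_0/2,\qquad \beta T(f)\le G(f)\le2.$$

**(i) Removing unprofitable levels.** Define
$$q(s)=(1+\gamma)P(f>s)-U(f>s)\le2,\qquad I=\int_{1/2}^1q(s)_+\,ds.$$
The layer-cake formula gives $G(f)\le I+e$. Hence $I\ge c_0/4$.

Let $\phi(u)=\frac12+|\{s\in(\frac12,u):q(s)>0\}|$, which equals $1/2$ for $u\le1/2$. Put $f_0=\phi\circ f$. By (A1),
$$D(\phi(u),\phi(v))=\int_u^v\frac{\phi(s)-\phi(u)}{\phi(s)(1-\phi(s))}\,\phi'(s)\,ds\le D(u,v).$$
The inequality holds because $0\le\phi'\le1$, and $1/2\le\phi(s)\le s$ wherever $\phi'(s)\ne0$. Thus $T(f_0)\le T(f)$.

The layer-cake formula also gives $G(f_0)=I$. Since $2(\phi(s)-\frac12)\ge\int_{1/2}^sq_+$, it gives
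$$\big((1+\gamma)P-U\big)(f_0-\tfrac12)^2=\int_{1/2}^12\big(\phi(s)-\tfrac12\big)q(s)_+\,ds\ge\frac{I^2}2.\tag{A5}$$

**(ii) Shifting and stretching.** Let $\chi(u)=u-t+tu^2/3$. We claim that for $u,v\in[0,1/2)$,
$$D\big(\tfrac12+\chi(u),\tfrac12+\chi(v)\big)\le(1+10t^2)\,D\big(\tfrac12+u,\tfrac12+v\big).\tag{A6}$$
Put $W(y)=4/(1-4y^2)$ and $y_r=(1-r)u+rv$. By (A1),
$$D\big(\tfrac12+u,\tfrac12+v\big)=(v-u)^2\int_0^1rW(y_r)\,dr.$$
Applying $\chi$ multiplies $v-u$ by $1+z$, where $z=t(u+v)/3$. It replaces $y_r$ by $y_r-t_r$, where $t/2\le t_r\le t$. For $y\in[0,1/2)$,
$$\frac{W(y)}{W(y-t_r)}=1+\frac{8yt_r-4t_r^2}{1-4y^2}\ge1+4yt-5t^2\ge(1+4yt)(1-5t^2).$$
The first inequality is immediate when the numerator is nonnegative. Otherwise $y<t/2$, so $1-4y^2\ge4/5$ and it holds again. Therefore
$$W(y_r-t_r)\le(1+10t^2)(1-2ty_r)W(y_r).$$
The function $W$ is increasing on $[0,1/2)$. Chebyshev's integral inequality for the probability measure $2r\,dr$ gives
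$$\int_0^1ry_rW(y_r)\,dr\ge\frac{u+2v}3\int_0^1rW(y_r)\,dr\ge\frac{u+v}3\int_0^1rW(y_r)\,dr.$$
So $D$ is multiplied by at most $(1+10t^2)(1+z)^2(1-2z)$. Since $(1+z)^2(1-2z)\le1$, this proves (A6).

**(iii) Contradiction.** Let $f_1=\frac12+\chi(f_0-\frac12)$, which belongs to $\mathcal F$. By (A5),
$$G(f_1)\ge I-\gamma t+tI^2/6\ge I-\gamma t+c_1t.$$
By (A6), $\beta T(f_1)\le\beta T(f)+20t^2$. Hence
$$\widehat J_{\rm u}(f_1)-\widehat J_{\rm u}(f)\le e+\gamma t-c_1t+20t^2<-c_1t/4=-c_2.$$
This contradicts the choice of $f$. □

### A.6 Proof of Lemma 5.7

**(i) Marked subcells.** Let $K=\lceil2^{d+2}d/\alpha\rceil$, and split each cell into $K^d$ equal subcells. By Chernoff's bound, with probability tending to one, every subcell has $U$-mass at most twice its volume. Mark the subcells that contain an unlabeled point with $f\le\theta$. Their total volume is at least $\alpha/2$.

**(ii) Discarding extreme subcells.** For each $s\in\{\pm1\}^d$, the subcells of a cell split into at most $dK^{d-1}$ diagonal chains, with indices $i,i+s,i+2s,\dots$. Discard the last marked subcell of every chain, for every $s$. This removes volume at most $2^dd/K\le\alpha/4$. Let $Y$ be the union of the remaining marked subcells, so $\mu(Y)\ge\alpha/4$.

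For every $z\in Y$ and every $s$, there is then an unlabeled point $x$ with $f(x)\le\theta$ and $0\le s_j(x-z)_j\le\varepsilon$ for all $j$.

**(iii) Lowering $f$ at no cost.** Set $f'=\min\{f,\theta\}$ on the points of $Y$ outside the sample, and $f'=f$ elsewhere.

Suppose $z\in B(x_i)$ and $f'(z)\ne f(z)$. Choose $s$ with $s_j(x_i-z)_j\ge0$ for all $j$. The corresponding point $x$ from (ii) lies in $B(x_i)$. So $f'(z)=\theta$ lies between $f(x)$ and $f(z)$, two values that $f$ takes on $B(x_i)$. Convexity of $D(f(x_i),\cdot)$ gives $\psi_{f'}(x_i)\le\psi_f(x_i)$. □

### A.7 Proof of Theorem 5.4

**(i) Sufficiency.** Under (a), $\xi\to0$. Every Lipschitz $q\in\mathcal F$ satisfies $\psi_q\le C_q\varepsilon^2$, so $J^*\le R(q)+C_q\beta\varepsilon^2$. Such functions approximate $\mathbf 1_{\eta>1/2}$ in $L^1(\mu)$, so $J^*\to R^*$.

Theorem 5.2 and $R^*\le R\le R_{\rm adv}$ now give (c), (d) and the last assertion. By (2), (c) implies (b).

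If (a) fails, one of the next two cases holds along a subsequence. We show that (b) and (d) fail in each.

**(ii) The ratio $\beta/\Gamma$ is bounded.** Choose $c_0\in(0,1]$ with $c_0\le c_d\min\{1,\Gamma/\beta\}$ along the subsequence. Take $\gamma$ and $c_2$ from Lemma 5.6. Let $\mu$ be uniform and $\eta\equiv(1+\gamma)/2$. We work on the events of Lemmas 5.5 and 5.7, which hold together with probability at least $1/2-o(1)$.

Let $f$ be a $\tau$-minimizer of $\widehat J_{\rm u}$. Once $\tau\le c_2$, Lemma 5.6 gives $U(f\le1/2-c_2/2)\ge c_2$. Lemma 5.7 then produces a $\tau$-minimizer $f'$ with
$$\operatorname{Err}(f')-R^*\ge\gamma c_2/4.$$
So (b) fails.

Now let $f$ be a $\tau$-minimizer of $\widehat J_{\rm nn}$. Once $\tau\le c_0/2$, we have $c_0/2\le G(f)\le\gamma/2+U(1-f)$. Hence $U(1-f)\ge c_0/4$, and so $U(f\le1-c_0/8)\ge c_0/8$. Lemma 5.7 produces a $\tau$-minimizer $f'$ with
$$R(f')-R^*=\gamma\int(1-f')\,dx\ge\gamma c_0^2/256.$$
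So (d) fails.

**(iii) $\Gamma/\beta\to0$ and $\beta\varepsilon^2\ge c>0$.** Let $\mu$ be uniform. Let $2\eta-1$ equal $\gamma$ on one half of the cube and $-3\gamma$ on the other. Write $v_1$ and $v_2$ for the mean and standard deviation of $\hat f$ under $\mu$. Since $1-2\eta=\gamma\pm2\gamma$,
$$R(\hat f)\ge\pi+\gamma v_1-2\gamma v_2.$$
Small constant functions show that both objectives have infimum at most $\pi$. By (3) and (4), with probability tending to one,
$$c'v_2^2+\gamma v_1-2\gamma v_2\le\tau+Z,$$
where $c'>0$ depends only on $c$ and $d$. Hence $v_1\le\gamma/c'+(\tau+Z)/\gamma$.

Choose $\gamma=\min\{1/3,c'/16\}$. Since $\mathbb EZ\to0$, we have $v_1\le1/8$ with probability tending to one. Then $\mu(\hat f>1/2)\le1/4$, so $\operatorname{Err}(\hat f)-R^*\ge\gamma/4$ for both methods. Thus (b) fails, and (d) fails by (2). □

### A.8 Proof of Theorem 5.8

All limits of random quantities below are in probability.

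**(i) The local problem.** Put $\kappa=1-e^{-1/\beta}$ and
$$\Phi(v)=-\beta\log(1-\kappa v),\qquad S(v)=\frac{(1-\kappa)v}{1-\kappa v}.$$
The map $S$ lowers the logit by $1/\beta$. Direct substitution gives the Gibbs identity
$$u+\beta D(u,v)=\Phi(v)+\beta D(u,S(v)).\tag{A7}$$
On $[0,1]$ we have $\Phi'=2\eta_-+2(\eta_+-\eta_-)S$ and $\Phi''\ge\beta\kappa^2$. Since $S(a)=b$, the value $a(x)$ minimizes $\Phi(v)-2\eta(x)v$ over $v\in[0,1]$, and
$$\Phi(v)-2\eta v\ge\Phi(a)-2\eta a+\tfrac12\beta\kappa^2(v-a)^2.\tag{A8}$$
Let $V=\pi+\int(\Phi(a)-2\eta a)\,d\mu$.

**(ii) Upper bound on the infimum.** The two samples are almost surely disjoint. For a continuous $q\in\mathcal F$, let $f=q$ on $\mathscr X_{\rm P}$ and $f=S(q)$ elsewhere. On unlabeled points, $\psi_f\le D(S(q),q)+o(1)$ uniformly. The positives contribute $O(n_{\rm P}/n)$ to $T$. By (A7),
$$\widehat J_{\rm u}(f)\le\pi-2\pi Pq+U\Phi(q)+o(1).$$
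Apply the law of large numbers, and let $q$ approximate $a$ in $L^1(\mu)$. This gives $\inf\widehat J_{\rm u}\le V+o_p(1)$.

**(iii) Replacing empirical measures.** Fix a Lipschitz function $F$ on $[0,1]^2$ and a Borel function $h:\mathcal X\to[0,1]$. Uniformly over functions $M:\mathcal X\to[0,1]$ that are constant on cells,
$$(U-\mu)F(M,h)\to0,\qquad (P-\mu_{\rm P})F(M,h)\to0.\tag{A9}$$
To see this, approximate $h$ in $L^1(\mu)$, and hence in $L^1(\mu_{\rm P})$, by a continuous function. Approximate that function uniformly by one that is constant on cells. Then use $\mathbb E\sum_Q|P(Q)-\mu_{\rm P}(Q)|\le\sqrt{N/n_{\rm P}}\to0$ and the corresponding bound for $U$.

**(iv) Convergence on the samples.** Let $M(x)$ be the supremum of $\hat f$ on the cell containing $x$. Put $\Delta=\psi_{\hat f}-D(\hat f,M)\ge0$.

Comparison with the constant $1/2$ gives $\beta T(\hat f)\le2+\tau$. Since $n_{\rm U}/n\to1$, it follows that $T(\hat f)\ge U\psi_{\hat f}-o(1)$. By (A7),
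$$\widehat J_{\rm u}(\hat f)\ge\big[\pi-2\pi PM+U\Phi(M)\big]+2\pi P(M-\hat f)+\beta\,UD(\hat f,S(M))+\beta\,U\Delta-o(1).$$
By (A9) and (A8), the bracket is at least $V+\frac12\beta\kappa^2\int(M-a)^2d\mu-o_p(1)$. Comparing with (ii), each of the nonnegative quantities
$$\int(M-a)^2d\mu,\qquad P(M-\hat f),\qquad UD(\hat f,S(M)),\qquad U\Delta$$
tends to zero.

By (A9), $P|M-a|\to0$ and $U|M-a|\to0$. Hence $P|\hat f-a|\to0$. Pinsker's inequality and the Lipschitz continuity of $S$ give $U|\hat f-b|\to0$. Using (A7) again, with the convention $D(0,0)=D(1,1)=0$,
$$U\big|\psi_{\hat f}-D(b,a)\big|\to0.\tag{A10}$$

**(v) Test points with $2\eta-1<-s_\beta$.** We have $\Phi'(1/2)=2\beta\tanh\frac1{2\beta}\ge1-s_\beta$, so $a<1/2$ on this set. Since $\hat f\le M$ and $M\to a$ in $L^2(\mu)$, the part of this set that is predicted positive has vanishing measure.

**(vi) Test points with $2\eta-1>s_\beta$.** The value $b=\sigma(1/\beta)$ corresponds to
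$$2\eta=\beta\sinh\tfrac1\beta+\beta\big(\cosh\tfrac1\beta-1\big)\tanh\tfrac1{2\beta}=1+s_\beta.$$
So on this set $z=\sigma^{-1}(b)>1/\beta$. If $b<1$, then (A1) and concavity of $\sigma$ on $[0,\infty)$ give
$$D(b,\tfrac12)=\int_0^z\big(\sigma(z)-\sigma(z-s)\big)ds>\int_0^{1/\beta}\big(\sigma(z+s)-\sigma(z)\big)ds=D(b,a).$$
The inequality $D(b,\frac12)>D(b,a)$ also holds when $b=1$. Thus the function
$$w=\big(D(\max\{b,\tfrac12\},\tfrac12)-D(b,a)\big)_+\in[0,1]$$
is strictly positive on this set.

Let $Y$ be the union of the cells that contain a point with $\hat f\le1/2$. On $Y$ we have $\psi_{\hat f}\ge D(\max\{\hat f,\frac12\},\frac12)$. By (A10) and $U|\hat f-b|\to0$, we get $U(w\mathbf 1_Y)\to0$. Then (A9) gives $\int_Yw\,d\mu\to0$. So the part of this set that is predicted negative has vanishing measure.

The remaining points satisfy $|2\eta-1|\le s_\beta$. They contribute at most $s_\beta\,\mu(|2\eta-1|\le s_\beta)$ to the excess error. Bounded convergence completes the proof. □

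## References

[1] R. Shibazaki, K. Kawamoto, H. Kera. Accurate and robust positive-unlabeled learning against adversarial perturbations. Manuscript.

[2] M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data, NeurIPS 2014; Convex formulation for learning from positive and unlabeled data, ICML 2015.

[3] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. arXiv:1603.03130.

[4] R. Kiryo, G. Niu, M. C. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. arXiv:1703.00593.

[5] H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, M. Jordan. Theoretically principled trade-off between robustness and accuracy. ICML 2019.

[6] T. Miyato, S. Maeda, M. Koyama, S. Ishii. Virtual adversarial training: a regularization method for supervised and semi-supervised learning. IEEE TPAMI, 2019.

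[7] Y. Dong, K. Xu, X. Yang, T. Pang, Z. Deng, H. Su, J. Zhu. Exploring memorization in adversarial training. arXiv:2106.01606.

[8] On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116.

[9] R. Morris, R. Murray. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682.

[10] N. García Trillos, R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. arXiv:1607.00274.

[11] J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.

[12] K. Shi, M. Burger. Hypergraph $p$-Laplacian regularization on point clouds for data interpolation. arXiv:2405.01109.

[13] S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. Annals of Applied Probability, 2021.

[14] D. Cioranescu, F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.
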